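\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\Fam}{\mathscr{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\range}{range}

\begin{document}

\title[The exact scope of the chain condition]{The exact scope of the chain condition for language learning in general metrics: a dichotomy with sharp constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Extending a theorem of Gold (1967), Alves (2021) showed that a family of languages can be learned in a metric only if its increasing chains converge to their unions, whenever those unions belong to the family. He proved the converse for families containing all finite languages. We determine how far that hypothesis can be weakened. If a family avoids a configuration we call a fan, then one learner, not necessarily effective, has in every metric an asymptotic error of at most the worst error $\gamma$ along chains. If it contains a fan, there is a metric in which $\gamma=0$ and every learner has unbounded error. For indexed families without fans an effective learner achieves $2\gamma$, and we show that the factor $2$ cannot be lowered, even for a computable metric. Among families closed under finite variation, the hypothesis of Alves cannot be weakened at all. The converse already fails for the infinite regular languages in an explicit metric based on word lengths.
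\end{abstract}

\maketitle

\section{Introduction}

The obstacle to learning from positive data found by Gold (1967, \cite{gold}) is an infinite increasing chain of languages together with its union. For exact learning there are other obstacles, and Angluin (1980, \cite{angluin}) accounted for all of them with her tell-tale sets. Learning with respect to a metric goes back to Wharton (1974, \cite{wharton}). Working in the formulation of Niyogi (2006, \cite{niyogi}), Alves (2021, \cite{alves}) showed that Gold's obstacle has a counterpart in every metric: in a learnable family, a chain must converge to its union. He also showed that this \emph{chain condition} is sufficient, whatever the metric, if the family contains all finite languages. We ask for which families it is sufficient whatever the metric. Later work has studied learning up to an equivalence relation (Cipriani, Ritter and San Mauro, 2026, \cite{crs}) and generation with a metric on the examples (Li, Raman and Tewari, 2026, \cite{lrt}), but we know of none that answers this question. The closest in method is that of Kleinberg and Mullainathan (2024, \cite{km}) and Kleinberg and Wei (2025, \cite{kw}), from whom we borrow a learner and a topology, respectively.

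Our answer is that the chain condition suffices in every metric exactly when the family contains no \emph{fan} (Theorem \ref{main}). Here learners need not be effective. The two cases are far apart. Without a fan, one learner has error at most the worst asymptotic error $\gamma$ along chains, in all metrics at once. With a fan, there is a metric in which $\gamma=0$ and no learner has bounded error. For indexed families the same characterization holds with effective learners, but the bound becomes $2\gamma$. We construct an indexed family and a computable metric showing that this loss is unavoidable (Theorem \ref{two}). We also show that the absence of fans is $\Pi^1_1$-complete for indexed families, so no arithmetical condition, such as one in the style of Angluin's, can replace it. If only metrics that are monotone under inclusion are considered, there is an arithmetical characterization and the factor $2$ disappears (Theorem \ref{monotone}). We end with an explicit metric in which the infinite regular languages, and likewise the infinite context-free languages, satisfy the chain condition and cannot be learned.

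\section{Learnability for general metrics in inductive inference}

Fix a finite alphabet and an effective list $w_1,w_2,\dots$ of its nonempty words. Let $\mathscr{L}$ be the set of recursively enumerable (r.e.) languages and $\mathcal{F}$ the set of nonempty finite ones. A \emph{family} is a nonempty set $\Fam\subseteq\mathscr{L}$ of nonempty languages. It is countable, so we list it as $C_1,C_2,\dots$, allowing repetitions. It is \emph{indexed} if the list can be chosen so that the relation $w\in C_i$ is decidable.

A \emph{data set} $s$ is a nonempty finite sequence of words. We write $\range(s)$ for the set of its entries, and $s\subseteq L$ for $\range(s)\subseteq L$. An \emph{extension} of $s$ is a data set that begins with $s$, possibly $s$ itself. A \emph{text} $t$ for $L$ is an infinite sequence whose set of entries is $L$, and $t_n$ is its initial segment of length $n$. A \emph{learner} is any function $\A$ from data sets to $\mathscr{L}$. It is \emph{effective} if a type $0$ grammar (an r.e.\ index) for $\A(s)$ can be computed from $s$. The learning algorithms of \cite{alves} are the effective learners. We will always say when effectiveness is required.

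Metrics are defined on $\mathscr{L}$. This is no restriction, since a metric on a subset extends to $\mathscr{L}$ by joining each remaining language to one fixed point with an edge of length $1$. We will often use the metric $\delta$ given, for $K\neq L$, by $\delta(K,L)=2^{-i}$, where $w_i$ is the first word on which $K$ and $L$ disagree.

\begin{definition}
The \emph{error} of a learner $\A$ on $\Fam$ in the metric $d$ is
\[
\err_d(\A)=\sup_{L\in\Fam}\ \sup_{t\text{ a text for }L}\ \limsup_{n\to\infty}d(\A(t_n),L)\in[0,\infty].
\]
The family is \emph{learnable} in $d$ if some learner has error $0$, and \emph{effectively learnable} if some effective learner does.
\end{definition}

\begin{definition}
A \emph{chain} in $\Fam$ is a sequence $L_1\subseteq L_2\subseteq\cdots$ of members of $\Fam$ whose union $L_\infty$ is also a member. The \emph{chain defect} is
\[
\gamma(\Fam,d)=\sup_{\text{chains in }\Fam}\ \limsup_{n\to\infty}d(L_n,L_\infty).
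\]
The \emph{chain condition} is the statement $\gamma(\Fam,d)=0$.
\end{definition}

For instance, $\gamma(\Fam,\delta)=0$ for every family. The results we start from are the following.

\begin{theorem}[Alves, 2021]\label{alves}
If $\Fam$ is effectively learnable in $d$, then $\gamma(\Fam,d)=0$. If $\mathcal{F}\subseteq\Fam$, the converse holds.
\end{theorem}

The converse uses the learner $s\mapsto\range(s)$, whose conjectures form a chain. It is well known that some hypothesis is needed. In the zero-one metric, $\Fam$ is learnable if and only if each $L\in\Fam$ has a tell-tale, that is, a finite subset contained in no proper subset of $L$ that belongs to $\Fam$. This is Angluin's condition \cite{angluin}, and Baliga, Case and Jain (1999, \cite{bcj}) proved that for indexed families it also gives effective learnability in the present sense. The cofinite languages have no tell-tales, although all their chains are eventually constant.

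We need two tools, and include their short proofs. The first is the locking argument of Blum and Blum (1975, \cite{blum}), in the metric form used in \cite{niyogi,alves}.

\begin{lemma}[after Blum and Blum]\label{lock}
Suppose $\err_d(\A)<r<\infty$ and $L\in\Fam$.
\begin{enumerate}
\item[(i)] Every data set $\sigma\subseteq L$ has an extension $\ell\subseteq L$ such that $d(\A(s),L)<r$ for all extensions $s\subseteq L$ of $\ell$.
\item[(ii)] There is a finite $D\subseteq L$ such that $d(K,L)<2r$ for all $K\in\Fam$ with $D\subseteq K\subseteq L$.
\end{enumerate}
\end{lemma}

\begin{proof}
If (i) fails, start from $\sigma$ and alternate two steps: pass to an extension $s\subseteq L$ with $d(\A(s),L)\geq r$, and append the next word of a fixed text for $L$. This produces a text for $L$ on which the limit superior is at least $r$, a contradiction. For (ii), take $D=\range(\ell)$ and a text $t$ for $K$ that begins with $\ell$. For large $n$, the language $\A(t_n)$ is at distance less than $r$ from both $K$ and $L$.
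\end{proof}

We say that $\ell$ as in (i) is \emph{$r$-locking} for $L$. Part (ii) shows that $\err_d(\A)\geq\gamma(\Fam,d)/2$ for every learner, which is a quantitative form of the first half of Theorem \ref{alves}.

The second tool is the method of critical languages from \cite{km}. The finite approximations in the proof are also taken from there.

\begin{lemma}[after Kleinberg and Mullainathan]\label{critical}
Every family $\Fam$ has a learner $\Hc$ with values in $\Fam$ such that, on every text $t$ for any $L\in\Fam$,
\[
\range(t_n)\subseteq\Hc(t_n)\subseteq L\quad\text{for all large }n.
\]
If $\Fam$ is indexed, $\Hc$ can be taken effective.
\end{lemma}

\begin{proof}
For $s$ of length $n$, let $N=\{i\leq n:s\subseteq C_i\}$. If $N$ is empty, put $\Hc(s)=C_1$. Otherwise call $i\in N$ critical if $C_i\subseteq C_j$ for all $j\in N$ with $j<i$, and put $\Hc(s)=C_i$ for the largest critical $i$. On a text for $C_z$, every $j<z$ with $C_z\not\subseteq C_j$ is eventually excluded from $N$. So $z$ is critical for all large $n$, and then $\Hc(t_n)\subseteq C_z$.

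For an indexed family and nonempty $N$, compute for each $m$ the largest $i_m\in N$ such that $E_m=C_{i_m}\cap\{w_1,\dots,w_m\}$ is contained in $C_j$ for all $j\in N$ with $j<i_m$. If $i$ is the largest critical index, then $i_m\geq i$ for all $m$, with equality for large $m$. Hence $E_m\subseteq C_i$ for all $m$ and $\bigcup_mE_m=C_i$. This enumerates $\Hc(s)$ uniformly in $s$.
\end{proof}

The conjectures of $\Hc$ may be pairwise incomparable, so the chain condition says nothing directly about them. Our main result tells when they can be replaced by conjectures that it does control.

\section{Results: the exact scope of the chain condition}

For $H\in\Fam$ and a finite $D\subseteq H$, the \emph{interval} with \emph{top} $H$ is
\[
[D,H]=\{K\in\Fam:D\subseteq K\subseteq H\}.
\]
These sets form the base of the topology used in \cite{kw}. We regard an interval as given together with its ends $D$ and $H$, and say that $[D',H']$ \emph{refines} $[D,H]$ if $D\subseteq D'\subseteq H'\subseteq H$.

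\begin{definition}
A sequence of intervals $I_n=[D_n,H_n]$ \emph{closes in} on $L\in\Fam$ if $H_n\subseteq L$ for all $n$ and each word of $L$ lies in $D_n$ for all large $n$. Such a sequence is a \emph{fan} if every $K\in\bigcup_nI_n$ satisfies $K\subseteq H_m$ for only finitely many $m$.
\end{definition}

Closing in on $L$ is preserved by passing to a subsequence and by refining each term. Sequences of tops approaching $L$ in this way are essentially the infinite perfect towers of \cite{kw}. The fan condition concerns the languages below the tops as well.

\begin{definition}
A learner with values in $\Fam$ is \emph{almost increasing} if, on every text $t$ for any $L\in\Fam$, every subsequence of $(\A(t_n))_n$ has a further subsequence that is a chain with union $L$.
\end{definition}

\begin{theorem}\label{main}
Let $\Fam$ be any family, and allow learners that are not effective.
\begin{enumerate}
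\item[(i)] If $\Fam$ has no fan, it has an almost increasing learner $\A$, and $\err_d(\A)\leq\gamma(\Fam,d)$ for every metric $d$.
\item[(ii)] If $\Fam$ has a fan, there is a metric $d$ such that $\gamma(\Fam,d)=0$ and $\err_d(\A)=\infty$ for every learner $\A$.
\end{enumerate}
Consequently the following are equivalent: the chain condition implies learnability of $\Fam$ in every metric; $\Fam$ has no fan; $\Fam$ has an almost increasing learner.
\end{theorem}

\begin{proof}
(i) Say that an interval \emph{decides} a language $C$ if either all of its members contain $C$ or none does. Refinements inherit this property. If $[D,H]$ does not decide $C$, it has a member $K\not\supseteq C$, and the refinement $[D,K]$ decides $C$. By repetition, every interval has a refinement deciding $C_1,\dots,C_n$, for any given $n$.

We first prove the following claim.
\begin{quote}
$(*)$ Every interval $I$ has a member $K$ and a refinement $J$ such that all members of $J$ contain $K$.
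\end{quote}
Let $I=[D,H]$, and for each $n$ let $I'_n$ be a refinement of $[D\cup(H\cap\{w_1,\dots,w_n\}),H]$ that decides $C_1,\dots,C_n$. These intervals close in on $H$ and do not form a fan. So some $K=C_i\in\bigcup_nI'_n\subseteq I$ is contained in the top of $I'_m$ for infinitely many $m$. Take such an $m\geq i$. Since $I'_m$ decides $K$, all its members contain $K$. This proves $(*)$ with $J=I'_m$.

Now let $s$ be a data set of length $n$, and let $\Hc$ be as in Lemma \ref{critical}. If $s\not\subseteq\Hc(s)$, put $\A(s)=C_1$. Otherwise choose a refinement $I(s)$ of $[\range(s),\Hc(s)]$ that decides $C_1,\dots,C_n$. Apply $(*)$ to $I(s)$ to obtain $K(s)$ and $J(s)$, and put $\A(s)=K(s)$.

Let $t$ be a text for $L\in\Fam$, and discard the finitely many $n$ for which the inclusions of Lemma \ref{critical} fail. Write $I_n,J_n,K_n$ for $I(t_n),J(t_n),K(t_n)$, and let $N$ be any infinite set of indices. The sequence $(J_n)_{n\in N}$ closes in on $L$ and is not a fan. Hence there are $n\in N$ and $G\in J_n$ such that $G$ is contained in the top of $J_m$ for infinitely many $m\in N$. We have $K_n\subseteq G$, and the top of $J_m$ belongs to $I_m$. So for each such $m$, some member of $I_m$ contains $K_n$. For large $m$ the interval $I_m$ decides $K_n$, and therefore $K_n\subseteq K_m$.

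Thus every infinite $N$ has an element $n$ for which $\{m\in N:m>n,\ K_n\subseteq K_m\}$ is infinite. Applying this again to the latter set, and so on, gives $n_1<n_2<\cdots$ in $N$ with $K_{n_1}\subseteq K_{n_2}\subseteq\cdots$. The union is $L$, because $\range(t_n)\subseteq K_n\subseteq L$. So $\A$ is almost increasing.

Finally, any almost increasing learner satisfies the error bound. Indeed, take a subsequence along which $d(\A(t_n),L)$ tends to its limit superior, and pass to a further subsequence that is a chain with union $L$.

(ii) Let $I_n=[D_n,H_n]$ be a fan closing in on $L$. Each language lies in only finitely many $I_n$, since $K\in I_m$ implies $K\subseteq H_m$. Let $f(K)$ be the largest $n$ with $K\in I_n$, or $0$ if there is none, and put
\[
d(K,G)=\delta(K,G)+|f(K)-f(G)|.
\]
Let $(K_j)$ be a chain in $\Fam$ with union $K$. For each fixed $m$,
\begin{equation}\label{settle}
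K_j\in I_m\iff K\in I_m\qquad\text{for all large }j.
\end{equation}
Indeed, $D_m\subseteq K$ if and only if $D_m\subseteq K_j$ for large $j$, and $K\not\subseteq H_m$ if and only if $K_j\not\subseteq H_m$ for large $j$.

If no $K_j$ lies in any $I_m$, then neither does $K$, and $f$ vanishes on all of them. Otherwise some $K_{j_0}$ lies in an interval of the fan, so $M=\{m:K_{j_0}\subseteq H_m\}$ is finite. The languages $K$ and $K_j$, $j\geq j_0$, can lie in $I_m$ only for $m\in M$, and \eqref{settle} gives $f(K_j)=f(K)$ for large $j$. In both cases $d(K_j,K)\to0$. Hence $\gamma(\Fam,d)=0$.

On the other hand, $d(H_n,L)\geq n-f(L)\to\infty$, while every finite $D\subseteq L$ satisfies $D\subseteq H_n\subseteq L$ for large $n$. By Lemma \ref{lock}(ii), no learner has finite error.
\end{proof}

\begin{remark}\label{examples}
A family containing $\mathcal{F}$ has no fan, since a nonempty $D_n$ belongs to $I_n$ and is contained in $H_m$ for all large $m$. This is the case of Theorem \ref{alves}, where $s\mapsto\range(s)$ is an almost increasing learner. Gold's theorem for $\mathcal{F}\cup\{L_\infty\}$, with $L_\infty$ infinite, says that every learner has error $1=\gamma$ in the zero-one metric. So the constant $1$ in (i) is optimal.

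A family with no infinite antichain under inclusion also has no fan. In a fan only finitely many tops equal $L$. Each of the other tops contains $H_m$ for only finitely many $m$, and is contained in $H_m$ for only finitely many $m$. An infinite antichain can therefore be chosen among them.
\end{remark}

For families that admit arbitrary finite exceptions, Theorem \ref{alves} is best possible.

\begin{corollary}\label{variants}
Suppose that every nonempty language differing in finitely many words from a member of $\Fam$ is a member. Then the chain condition implies learnability of $\Fam$ in every metric if and only if $\mathcal{F}\subseteq\Fam$. The same holds for effective learnability.
\end{corollary}

\begin{proof}
If $\mathcal{F}\subseteq\Fam$, apply Theorem \ref{alves}. Otherwise all members of $\Fam$ are infinite. Fix $L\in\Fam$ and put $D_n=L\cap\{w_1,\dots,w_n\}$. For each $i\leq n$ choose a word of $C_i\setminus D_n$, and let $H_n\in\Fam$ consist of the words of $L$ not chosen. Then $C_i\not\subseteq H_n$ for $n\geq i$, so the intervals $[D_n,H_n]$ form a fan.
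\end{proof}

We turn to effective learners in general. Some assumption on the presentation of the family is needed. The graphs of total recursive functions are pairwise incomparable, so they have no fan and only constant chains, yet they are not effectively learnable in the zero-one metric (see \cite{cs}). For indexed families the characterization survives, at the cost of a factor $2$.

\begin{corollary}\label{effective}
If $\Fam$ is indexed and has no fan, the effective learner $\Hc$ satisfies $\err_d(\Hc)\leq2\gamma(\Fam,d)$ for every metric $d$, computable or not. Hence, for an indexed family, the chain condition is equivalent to effective learnability in every metric if and only if there is no fan.
\end{corollary}

\begin{proof}
Let $\gamma(\Fam,d)<r<\infty$ and $L\in\Fam$. Theorem \ref{main}(i) and Lemma \ref{lock}(ii) give an interval $[D,L]$ whose members are all within $2r$ of $L$. On any text for $L$, the conjectures of $\Hc$ eventually stay in $[D,L]$. The last assertion now follows from Theorem \ref{alves} and Theorem \ref{main}(ii).
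\end{proof}

No other effective learner can improve the constant.

\begin{theorem}\label{two}
There are an indexed family $\Fam=\{C_1,C_2,\dots\}$ with no fan and a metric $d$ with values in $\{0,1,2\}$ such that $(i,j)\mapsto d(C_i,C_j)$ is computable, $\gamma(\Fam,d)=1$, and every effective learner has error $2$.
\end{theorem}

The idea is to force a learner with error below $2$ to conjecture arbitrarily large finite languages from a certain supply. A sparse diagonalization, modelled on Post's simple set (see \cite{rogers}), makes this impossible to do effectively. It leaves enough finite languages to exclude fans.

\begin{proof}
Let $\varphi_k$ and $W_k$, for $k\in\N=\{0,1,\dots\}$, be the usual numberings of the partial recursive functions and the r.e.\ languages. Let $W_{k,u}$ be the finite part of $W_k$ enumerated in $u$ steps. Put $\A_e(s)=W_{\varphi_e(s)}$, taken to be empty if $\varphi_e(s)$ diverges. Every effective learner is some $\A_e$.

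\emph{Spoiled sets.} Call a finite language $F$ \emph{spoiled} if $F=W_{\varphi_k(k),u}$ for some $u$ and some $k<|F|$. This is an r.e.\ property of $F$. For fixed $k$ these sets are nested, so at most $m$ spoiled sets have size $m$. We use two facts.
\begin{enumerate}
\item[(S1)] Each finite subset of an infinite language $X$ is properly contained in an unspoiled finite subset of $X$.
\item[(S2)] There is no total recursive $g$ such that, for every $k$, the set $W_{g(k)}$ is finite, unspoiled and of size greater than $k$.
\end{enumerate}
The first holds because there are infinitely many ways to add one word of $X$. For the second, choose $k$ with $g=\varphi_k$. If $W_{g(k)}$ is finite and of size greater than $k$, it is spoiled by definition.

\emph{The family.} Identify the set of words, by a computable bijection, with the disjoint union of $\N^2$ and a set of \emph{markers}. The markers are formal symbols $z(b,u)$ and $z(b,F,u)$, where $b\in\N^2$, $u\in\N$ and $F\subseteq\N^2$ is finite. Put $P_e=\{e\}\times\N$, and list the data sets contained in $P_e$ as $\sigma_{(e,0)},\sigma_{(e,1)},\dots$, effectively in $e$.

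Call $b=(e,j)$ \emph{refuted} if $\A_e(s)\not\subseteq P_e$ for some extension $s\subseteq P_e$ of $\sigma_b$. Call it \emph{active} if $(e,i)$ is refuted for every $i<j$. Both properties are r.e. For each $e$, at most one pair $(e,j)$ is active and unrefuted.

For $b=(e,j)$, let $p_b$ be the first word of $P_e$ not in $\range(\sigma_b)$, and put $Q_b=P_e\setminus\{p_b\}$. The \emph{bodies} of $b$ are $Q_b$, the sets $Q_b\setminus\{w\}$ with $w\in Q_b$, and the nonempty finite subsets of $Q_b$. Fix effective enumerations of the refuted pairs and of the spoiled sets. For a body $X$ of $b$, let $L(b,X)$ consist of $X$ together with at most two markers:
\begin{itemize}
\item $z(b,u)$, if $b$ is first enumerated as refuted at step $u$;
\item $z(b,X,u)$, if $X$ is finite and first enumerated as spoiled at step $u$.
\end{itemize}
Membership in $L(b,X)$ is uniformly decidable, because a marker names the step to be checked. Let $\Fam$ consist of all $P_e$ and all $L(b,X)$ with $b$ active and $X$ a body of $b$.

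Distinct names give distinct languages. Indeed, $L(b,X)$ determines $X$, hence $e$, and $X\neq P_e$. It also determines $b$, through its marker if $b$ is refuted and by uniqueness otherwise. The names form an infinite r.e.\ set, and listing them without repetition presents $\Fam$ as an indexed family.

Let the distance between $L(b,X)$ and $L(b,Y)$ be $1$ when $b$ is active and exactly one of the bodies $X,Y$ is finite. Let all other pairs of distinct languages be at distance $2$. This defines a metric $d$, which on $\Fam$ is computable from the names.

\emph{Chains and fans.} Each $L\in\Fam$ has a finite subset $D_L$ with the following property.
\begin{enumerate}
\item[(a)] If $L$ is finite or $L=P_e$, then $[D_L,L]=\{L\}$.
\item[(b)] If $L=L(b,Y)$ with $Y$ infinite, then $[D_L,L]$ consists of the languages $L(b,X)$ whose body $X\subseteq Y$ is either infinite, or finite and unspoiled.
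\end{enumerate}
For finite $L$ take $D_L=L$. A member properly contained in $P_e$ has no marker, so it comes from the active unrefuted pair $b=(e,j)$ and omits $p_b$. Take $D_{P_e}=\{p_b\}$ if that pair exists, and $D_{P_e}=\emptyset$ otherwise. In case (b), take $D_L$ to consist of the marker of $b$ if $b$ is refuted, and $D_L=\emptyset$ if not. Either way all members of $[D_L,L]$ come from $b$, and those with spoiled bodies are excluded by their markers.

A chain with union $L$ eventually lies in $[D_L,L]$. It is eventually constant in case (a). It is also eventually constant in case (b) if a term in $[D_L,L]$ has an infinite body, since such a body omits at most one word of $Q_b$. In the remaining case its terms are eventually at distance $1$ from $L$, and this case occurs by (S1). Thus $\gamma(\Fam,d)=1$.

Let $[D_n,H_n]$ close in on $L$, so that $D_L\subseteq D_n$ for large $n$. In case (a), $H_n=L$ for large $n$. In case (b), (S1) shows that for large $n$ the interval $[D_n,H_n]$ has a finite member, and that member is contained in $H_m$ for all large $m$. In neither case is the sequence a fan.

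\emph{The lower bound.} Suppose that an effective learner $\A=\A_e$ has $\err_d(\A)<2$. By Lemma \ref{lock}(i), some data set is $2$-locking for $P_e$. Since $P_e$ is at distance $2$ from every other language, $\A$ conjectures $P_e$ on all extensions of that data set within $P_e$. So some pair $(e,j)$ is unrefuted. The first such pair $b$ is active, and $L(b,X)=X$ whenever the body $X$ is infinite or unspoiled.

Extend $\sigma_b$ to a $2$-locking data set $\ell$ for $Q_b$. Choose $w\in Q_b\setminus\range(\ell)$, put $R=Q_b\setminus\{w\}$, and extend $\ell$ to a $2$-locking data set $\ell'$ for $R$. Let $S$ be the decidable set of extensions $s\subseteq R$ of $\ell'$.

For $s\in S$, the language $\A(s)$ is within distance $1$ of both $Q_b$ and $R$, while $d(Q_b,R)=2$. Hence $\A(s)=L(b,F)$ for a finite body $F$. Since $b$ is unrefuted, $\A(s)\subseteq P_e$, so it contains no marker. Therefore $\A(s)$ is a finite unspoiled set for every $s\in S$.

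These sets have unbounded size. Given $k$, use (S1) to find a finite unspoiled $G$ with $\range(\ell')\subseteq G\subseteq R$ and $|G|>k$. Then $G\in\Fam$. On a text $t$ for $G$ beginning with $\ell'$, we have $t_n\in S$ and $d(\A(t_n),G)<2$ for large $n$. Distinct finite languages are at distance $2$, so $\A(t_n)=G$.

Given $k$, we can therefore search for an $s\in S$ such that more than $k$ words are enumerated into $\A(s)$, and set $g(k)=\varphi_e(s)$. The search always ends, and $g$ contradicts (S2).
\end{proof}

Unlike Angluin's condition, the definition of a fan quantifies over infinite sequences. This cannot be avoided.

\begin{proposition}\label{complete}
The set of programs that decide the relation $w\in C_i$ for an indexed family with no fan is $\Pi^1_1$-complete.
\end{proposition}

\begin{proof}
Presenting an indexed family is an arithmetical property of a program, and a fan is a sequence of finite sets and indices subject to arithmetical conditions. So the set is $\Pi^1_1$.

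For hardness we use the classical fact that every $\Pi^1_1$ set reduces to the question whether a computable linear order $\prec$ on $\N$ is a well-order \cite{rogers}. Given $\prec$, identify the words with $\N^2$. Let $\Fam$ consist of $\N^2$ and the languages
\[
H_n=\{(i,j):i\leq n,\text{ and }j\leq n\text{ or }i\preceq n\}.
\]
For $n\neq m$, we have $H_n\subseteq H_m$ if and only if both $n<m$ and $n\prec m$. Sufficiency is immediate, and necessity follows from $\{n\}\times\N\subseteq H_n$. If $\prec$ is a well-order, there is thus no infinite antichain, and no fan by Remark \ref{examples}. Otherwise there are $n_1<n_2<\cdots$ with $n_1\succ n_2\succ\cdots$. The interval $[\{0,\dots,n_k\}^2,H_{n_k}]$ has $H_{n_k}$ as its only member, and these languages are pairwise incomparable. So these intervals form a fan closing in on $\N^2$.
\end{proof}

Both of the last two lower bounds depend on allowing metrics in which adding correct words can move a conjecture away from the target.

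\begin{definition}
A metric is \emph{monotone} on $\Fam$ if $d(G,L)\leq d(K,L)$ whenever $K\subseteq G\subseteq L$ are members of $\Fam$. The family is \emph{locally finitely based} if, for every interval $[D,L]$, there are a finite $E\subseteq L$ and a finite $B\subseteq[D,L]$ such that each member of $[E,L]$ contains a member of $B$.
\end{definition}

For indexed families the latter condition is arithmetical. It is a local relative of the M-finite thickness of Sato and Moriyama \cite{sm} and of quasicontinuity in domain theory \cite{gierz}, where compactness arguments like the one below are standard.

\begin{theorem}\label{monotone}
The chain condition implies learnability of $\Fam$ in every monotone metric if and only if $\Fam$ is locally finitely based. In that case $\err_d(\Hc)\leq\gamma(\Fam,d)$ for every monotone $d$, where $\Hc$ is effective if $\Fam$ is indexed.
\end{theorem}

\begin{proof}
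Suppose $\Fam$ is locally finitely based. Let $d$ be monotone, $L\in\Fam$ and $\gamma(\Fam,d)<r<\infty$. Repeated use of the definition gives finite sets $D_1\subseteq D_2\subseteq\cdots$ with union $L$, and finite sets $B_k\subseteq[D_k,L]$, such that each member of $[D_{k+1},L]$ contains a member of $B_k$.

If some $G\in[D_{k+1},L]$ has $d(G,L)\geq r$, we obtain $K_1\subseteq\dots\subseteq K_k\subseteq G$ with $K_i\in B_i$, and $d(K_i,L)\geq r$ by monotonicity. If this happened for every $k$, K\"onig's lemma would give a chain with union $L$ staying at distance at least $r$ from $L$, which is impossible. So for some $k$ all members of $[D_{k+1},L]$ are within $r$ of $L$. On any text for $L$, the conjectures of $\Hc$ eventually stay in this interval.

Conversely, suppose the definition fails for $[D,L]$, and list this interval as $G_1=L,G_2,\dots$. Choose $H_n\in[L\cap\{w_1,\dots,w_n\},L]$ containing none of $G_1,\dots,G_n$. Put $f(K)=1$ if $D\subseteq K$ and $K$ is contained in no $H_n$, and $f(K)=0$ otherwise. As $f$ is nondecreasing under inclusion, the metric $d(K,G)=\delta(K,G)+|f(K)-f(G)|$ is monotone.

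Let $(K_j)$ be a chain with union $K$. If $f(K)=0$, then $f(K_j)=0$ for all $j$. If $f(K)=1$, some $K_j$ contains $D$. This $K_j$ is either one of the $G_i$ or not a subset of $L$, so it is contained in only finitely many $H_n$. Each of those omits a word of $K$, and hence $f$ is eventually $1$ along the chain. Thus $\gamma(\Fam,d)=0$. But $f(L)=1$ and $f(H_n)=0$, so $d(H_n,L)\geq1$ for all $n$. By Lemma \ref{lock}(ii), every learner has error at least $1/2$.
\end{proof}

The counterexample metrics in Theorems \ref{main} and \ref{monotone} were built from the family. For familiar families a simple comparison of word lengths has the same effect.

\begin{example}
Let $\Fam$ be any family of infinite context-free languages that contains the cofinite ones, such as all infinite regular or all infinite context-free languages. Put $\Lambda(K)=\{\log|w|:w\in K\}$, let $h(K,G)$ be the Hausdorff distance between $\Lambda(K)$ and $\Lambda(G)$, and define
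\[
d(K,G)=\delta(K,G)+h(K,G)\qquad(K,G\in\Fam).
\]
By the pumping lemma, the word lengths of each $K\in\Fam$ include an infinite arithmetic progression. Hence the distance from $x$ to $\Lambda(K)$ tends to $0$ as $x\to\infty$. In particular $h$ is finite, and $d$ is a monotone metric. Such a progression can be found from a context-free grammar, so $d$ can be computed from grammars to any precision. Extend $d$ to $\mathscr{L}$ in any way.

Let $(K_j)$ be a chain with union $K$, and let $\varepsilon>0$. All but finitely many points of $\Lambda(K)$ are within $\varepsilon$ of $\Lambda(K_1)$, and the others belong to $\Lambda(K_j)$ for large $j$. Thus $\gamma(\Fam,d)=0$.

Now let $L$ be the set of all words and, for $n\geq2$, let $H_n$ omit exactly the words with $n<|w|<n^3$. Every finite subset of $L$ is contained in $H_n$ for large $n$. The words of length $n^2$ show that $d(H_n,L)\geq\log n$. By Lemma \ref{lock}(ii), every learner has $\err_d(\A)=\infty$.
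\end{example}

Natural languages are usually modelled as infinite sets, so removing the finite languages from a family of candidates may look like a harmless step. Corollary \ref{variants} and this example show that it is not. Once the candidates are all infinite and admit arbitrary finite exceptions, convergence along chains alone no longer guarantees learning, even with bounded error.

\begin{thebibliography}{99}
\bibitem{gold} Gold EM. Language identification in the limit. Information and Control; 1967; 10: 447--474.
\bibitem{angluin} Angluin D. Inductive inference of formal languages from positive data. Information and Control; 1980; 45: 117--135.
\bibitem{wharton} Wharton RM. Approximate language identification. Information and Control; 1974; 26: 236--255.
\bibitem{niyogi} Niyogi P. The computational nature of language learning and evolution. MIT Press; 2006.
\bibitem{alves} Alves FC. Language learnability in the limit for general metrics: a Gold-Angluin result. arXiv:2103.13166; 2021.
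\bibitem{crs} Cipriani V, Ritter M, San Mauro L. The tolerant learning hierarchy for c.e.\ sets. arXiv:2607.06694; 2026.
\bibitem{lrt} Li J, Raman V, Tewari A. On generation in metric spaces. arXiv:2602.07710; 2026.
\bibitem{km} Kleinberg J, Mullainathan S. Language generation in the limit. arXiv:2404.06757; 2024.
\bibitem{kw} Kleinberg J, Wei F. Density measures for language generation. arXiv:2504.14370; 2025.
\bibitem{bcj} Baliga G, Case J, Jain S. The synthesis of language learners. Information and Computation; 1999; 152: 16--43.
\bibitem{blum} Blum L, Blum M. Toward a mathematical theory of inductive inference. Information and Control; 1975; 28: 125--155.
\bibitem{cs} Case J, Smith C. Comparison of identification criteria for machine inductive inference. Theoretical Computer Science; 1983; 25: 193--220.
\bibitem{rogers} Rogers H. Theory of recursive functions and effective computability. McGraw-Hill; 1967.
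\bibitem{sm} Sato M, Moriyama T. Inductive inference of length-bounded EFS's from positive data. Technical report, University of Osaka Prefecture; 1994.
\bibitem{gierz} Gierz G, Hofmann KH, Keimel K, Lawson JD, Mislove M, Scott DS. Continuous lattices and domains. Cambridge University Press; 2003.
\end{thebibliography}

\end{document}
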